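# A short proof of the characterization of feasible bookings in gas networks with no active element on a cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

In the European entry-exit gas market, a booking is feasible if the network can transport every balanced load that respects it. Plein, Thürauf, Labbé, and Schmidt characterized this property by one inequality per pair of nodes. Their result holds for stationary potential-based flows with linearly modeled compressors and control valves, none of which lies on a cycle. Their proof reformulates a bilevel problem, dualizes its lower level, and enumerates the vertices of the dual polyhedron. We prove the same theorem under the same assumptions without any of these steps. Instead, we write down a feasible operation of the network as a componentwise minimum of explicit vectors. The proof is self-contained, including the existence and uniqueness of flows. The bilevel reformulation, its optimal value function, and the two other characterizations of these authors follow as corollaries.

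**Keywords** Gas networks · European entry-exit market · Bookings · Active elements · Difference constraints

**Mathematics Subject Classification** 90B10 · 90C35 · 90C90

## 1 Introduction

Traders in the European entry-exit gas market buy capacity rights at nodes of the network, which are called bookings. Later, they may nominate any balanced injections and withdrawals within these capacities. Before accepting a booking, the transmission system operator (TSO) thus has to know that a whole continuum of nominations can be transported. If the network contains active elements, i.e., compressors or control valves, the TSO may set them differently for each nomination.

For passive networks, feasibility is known to be a pairwise condition. Gotzes et al. (2016) eliminate the pressures from the feasibility problem of a single nomination, and Labbé et al. (2020) characterize feasible bookings by the largest potential difference between each two nodes. Deciding the feasibility of a booking is nevertheless coNP-hard (Thürauf 2020). Aßmann et al. (2019) study robust operation with linearly modeled active elements outside of cycles, where the controls are fixed before the load is known. For a survey of potential-based flows, see Pfetsch et al. (2026).

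The result considered here is Theorem 6.4 of Plein et al. (2021). It extends the pairwise characterization to linearly modeled active elements that react to the nomination and do not lie on cycles. Its proof first expresses feasibility by a bilevel problem (their Proposition 4.1). It then lifts the known uniqueness of passive flows to active networks by induction (Theorem 4.2) and derives a second bilevel problem with a linear lower level (Theorem 4.3). Finally, it dualizes this lower level, determines all dual vertices (Lemma 6.1 and Theorem 6.2), and applies strong duality (Corollary 6.3). We know of no other proof. A recent preprint (Optimization Online 2026) announces a characterization of robust feasibility for network design with controllable elements. We have not seen its full text and make no comparison with it.

Our proof consists of two short lemmas and uses no bilevel model, dual polyhedron, or induction. The idea is as follows. For each node $w$, we put $w$ at its upper potential bound and use the active elements to raise all other potentials as far as possible. The componentwise minimum of the resulting vectors can still be realized by the active elements, and it respects all upper bounds. The inequalities of the theorem say precisely that it also respects the lower bounds.

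The tools are classical. The minimum is the shortest-path solution of a system of difference constraints (Cormen et al. 2009, Sect. 24.4), and it has the form of the extension formula of McShane (1934). Obtaining flows by energy minimization is due to Maugis (1977) and Collins et al. (1978) in the context of pipe networks. Uniqueness by monotonicity goes back at least to Duffin (1947) and Birkhoff and Diaz (1956). Our contribution is the observation that these tools give the theorem directly.

Sect. 2 fixes the model, and Sect. 3 contains the entire proof. In Sect. 4, we recover the related results of Plein et al. (2021). We conclude in Sect. 5.

## 2 Problem description

We use the model of Plein et al. (2021). Let $G=(V,A)$ be a weakly connected directed graph. Its nodes are entries $V_+$, exits $V_-$, and inner nodes $V_0$, for which we set $\sigma_u=1$, $-1$, and $0$, respectively. Its arcs are pipes $A_{\mathrm{pipe}}$ and active elements $A_{\mathrm{act}}$, each of the latter being a compressor or a control valve. Paths and cycles are simple and may use arcs in either direction. Two arcs joining the same nodes form a cycle.

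A compressor raises the potential in the direction of its arc, whereas a control valve lowers it. To treat both at once, we name the *low end* and the *high end* of $a=(u,v)\in A_{\mathrm{act}}$:

$$
(\mathrm{lo}(a),\mathrm{hi}(a)):=\begin{cases}(u,v), & \text{if } a \text{ is a compressor},\\ (v,u), & \text{if } a \text{ is a control valve}.\end{cases}
$$

The data are potential bounds $0<\pi_u^-\le\pi_u^+$ for nodes, coefficients $\Lambda_a>0$ for pipes, and capacities $\Delta_a^+\ge 0$ and flow thresholds $m_a\ge 0$ for active elements. For $q\in\mathbb R^A$ and $a\in A_{\mathrm{act}}$, let $\chi_a(q):=1$ if $q_a>m_a$ and $\chi_a(q):=0$ otherwise.

**Definition 2.1** A *booking* is a vector $b\in\mathbb R^V_{\ge0}$ that vanishes on $V_0$. Its set of *nominations* is

$$
N(b):=\Big\{\ell\in\mathbb R^V : 0\le \ell\le b,\ \sum_{u\in V}\sigma_u\ell_u=0\Big\}.
$$

**Definition 2.2** The booking $b$ is *feasible* if, for each $\ell\in N(b)$, there are flows $q$, potentials $\pi$, and controls $\Delta$ with

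$$
\begin{align}
\sum_{a\in\delta^{\mathrm{out}}(u)}q_a-\sum_{a\in\delta^{\mathrm{in}}(u)}q_a&=\sigma_u\ell_u, && u\in V, \tag{1a}\\
\pi_u-\pi_v&=\Lambda_aq_a|q_a|, && a=(u,v)\in A_{\mathrm{pipe}}, \tag{1b}\\
\pi_{\mathrm{hi}(a)}-\pi_{\mathrm{lo}(a)}&=\Delta_a, && a\in A_{\mathrm{act}}, \tag{1c}\\
0\le\Delta_a&\le\Delta_a^+\chi_a(q), && a\in A_{\mathrm{act}}, \tag{1d}\\
\pi_u^-\le\pi_u&\le\pi_u^+, && u\in V. \tag{1e}
\end{align}
$$

Here, $\delta^{\mathrm{out}}(u)$ and $\delta^{\mathrm{in}}(u)$ are the arcs with tail $u$ and head $u$, respectively. The structural assumption of Plein et al. (2021) is in force throughout.

**Assumption 1** Every cycle of $G$ consists of pipes only.

Hence, deleting $a\in A_{\mathrm{act}}$ splits $G$ into two components. Let $S_a$ be the node set of the one containing $\mathrm{hi}(a)$. Then

$$
a \text{ is the only arc with exactly one end in } S_a. \tag{2}
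$$

For $s\in\{0,1\}^{A_{\mathrm{act}}}$ and $w,v\in V$, we define

$$
c_s(w,v):=\sum_{a\in A_{\mathrm{act}}:\ w\notin S_a,\ v\in S_a}\Delta_a^+s_a. \tag{3}
$$

By (2), a path from $w$ to $v$ crosses $a$ from its low end to its high end if and only if $w\notin S_a$ and $v\in S_a$. Thus, the sum runs over the compressors on the path that point away from $w$ and the control valves on the path that point towards $w$. This is the sum in Theorem 6.4 of Plein et al. (2021).

The characterization refers to the network with all active elements bypassed. With $M:=\min\{\sum_{u\in V_+}b_u,\sum_{u\in V_-}b_u\}$, consider the constraints

$$
\begin{align}
&\ell\in N(b),\quad \text{(1a)},\quad \text{(1b)}, \tag{4a}\\
&\pi_{\mathrm{hi}(a)}=\pi_{\mathrm{lo}(a)}, && a\in A_{\mathrm{act}}, \tag{4b}\\
&q_a\le m_a(1-s_a)+Ms_a,\quad s_a\in\{0,1\}, && a\in A_{\mathrm{act}}, \tag{4c}
\end{align}
$$

which Plein et al. (2021) call (UL). Note that (4c) implies $s\ge\chi(q)$. For $w,v\in V$, let

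$$
\phi_{wv}(b):=\max_{\ell,q,\pi,s}\{\pi_w-\pi_v-c_s(w,v) : \text{(4)}\}. \tag{5}
$$

The proof of the characterization does not use that this maximum is attained. We verify this separately in Remark 3.5.

## 3 Characterization of feasible bookings

We first collect the two facts on gas physics that we need.

**Lemma 3.1** *Suppose that Assumption 1 holds and let $\ell\in N(b)$.*

*(i) There is a pair $(q,\pi)$ such that $(\ell,q,\pi,\chi(q))$ satisfies (4).*

*(ii) All solutions $(q,\pi)$ of (1a) and (1b) have the same flow $q$.*

**Proof** (i) Since $G$ is connected and $\ell$ is balanced, the solutions of (1a) form a nonempty affine space $Q$. For $a\in A_{\mathrm{act}}$, summing (1a) over $S_a$ and using (2) shows that $q_a$ is constant on $Q$ and that

$$
|q_a|=\Big|\sum_{u\in S_a}\sigma_u\ell_u\Big|\le\sum_{u\in V_+}\ell_u=\sum_{u\in V_-}\ell_u\le M.
$$

Hence, the differentiable function $f(q):=\frac13\sum_{a\in A_{\mathrm{pipe}}}\Lambda_a|q_a|^3$ is coercive on $Q$ and has a minimizer $q\in Q$. As the constraints (1a) are linear, there are Lagrange multipliers $\pi\in\mathbb R^V$ with $\pi_u-\pi_v=\partial f(q)/\partial q_a$ for every arc $a=(u,v)$. This is (1b) for pipes and (4b) for active elements. Finally, $s=\chi(q)$ satisfies (4c) because $q_a\le M$.

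(ii) Let $(q,\pi)$ and $(q',\pi')$ be solutions with $q\ne q'$. Then $q-q'$ is a nonzero circulation. Following it until a node repeats, we find a cycle with $q_a>q'_a$ on its forward arcs and $q_a<q_a'$ on its backward arcs. All these arcs are pipes by Assumption 1. Since $x\mapsto x|x|$ is strictly increasing, (1b) shows that $\pi-\pi'$ strictly decreases at every step around the cycle, which is impossible. $\square$

The TSO therefore cannot influence the flow and can only shift the potentials.

**Definition 3.2** Let $s\in\{0,1\}^{A_{\mathrm{act}}}$. A vector $\tau\in\mathbb R^V$ is an *$s$-shift* if

$$
\tau_u=\tau_v\quad\text{for }(u,v)\in A_{\mathrm{pipe}},\qquad 0\le\tau_{\mathrm{hi}(a)}-\tau_{\mathrm{lo}(a)}\le\Delta_a^+s_a\quad\text{for }a\in A_{\mathrm{act}}. \tag{6}
$$

**Lemma 3.3** *Suppose that Assumption 1 holds. Let $s\in\{0,1\}^{A_{\mathrm{act}}}$ and let $\pi,\pi^-,\pi^+\in\mathbb R^V$ be arbitrary. An $s$-shift $\tau$ with $\pi^-\le\pi+\tau\le\pi^+$ exists if and only if*

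$$
\pi_w-\pi_v-c_s(w,v)\le\pi_w^+-\pi_v^-\qquad\text{for all } w,v\in V. \tag{7}
$$

**Proof** Summing (6) along a path from $w$ to $v$ shows that every $s$-shift satisfies

$$
\tau_v\le\tau_w+c_s(w,v). \tag{8}
$$

Together with $\pi_v^--\pi_v\le\tau_v$ and $\tau_w\le\pi_w^+-\pi_w$, this gives (7).

Conversely, assume (7) and set

$$
\tau_v:=\min_{w\in V}\tau^w_v,\qquad\text{where}\quad\tau_v^w:=\pi_w^+-\pi_w+c_s(w,v). \tag{9}
$$

Then (7) says that $\pi+\tau\ge\pi^-$, and the choice $w=v$ gives $\pi_v+\tau_v\le\pi_v^+$. By (2) and (3), the vector $\tau^w$ has equal values at the two ends of a pipe. Likewise, for $a\in A_{\mathrm{act}}$, the difference $\tau^w_{\mathrm{hi}(a)}-\tau^w_{\mathrm{lo}(a)}$ is $\Delta_a^+s_a$ if $w\notin S_a$ and $0$ otherwise. Thus, each $\tau^w$ is an $s$-shift. System (6) amounts to inequalities of the form $\tau_u\le\tau_v+\text{const}$, and these are preserved by componentwise minima. Hence, $\tau$ is an $s$-shift. $\square$

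The characterization now follows.

**Theorem 3.4** (Theorem 6.4 in Plein et al. (2021)) *Suppose that the weakly connected network $G$ satisfies Assumption 1. A booking $b$ is feasible if and only if*

$$
\phi_{wv}(b)\le\pi_w^+-\pi_v^-\qquad\text{for all }(w,v)\in V^2.
$$

**Proof** The stated condition means that (7) holds at every point satisfying (4).

Assume this condition and let $\ell\in N(b)$. Take $(q,\pi)$ from Lemma 3.1(i). By Lemma 3.3, there is a $\chi(q)$-shift $\tau$ with $\pi^-\le\pi+\tau\le\pi^+$. With $\Delta_a:=\tau_{\mathrm{hi}(a)}-\tau_{\mathrm{lo}(a)}$, the point $(q,\pi+\tau,\Delta)$ solves (1). Thus, $b$ is feasible.

Conversely, let $b$ be feasible and let $(\ell,q,\pi,s)$ satisfy (4). Take a solution $(q',\pi',\Delta)$ of (1) for $\ell$ and put $\tau:=\pi'-\pi$. Lemma 3.1(ii) gives $q'=q$, so $\tau$ has equal values at the two ends of each pipe by (1b). For $a\in A_{\mathrm{act}}$, we have $\tau_{\mathrm{hi}(a)}-\tau_{\mathrm{lo}(a)}=\Delta_a$ and $0\le\Delta_a\le\Delta_a^+\chi_a(q)\le\Delta_a^+s_a$. Hence, $\tau$ is an $s$-shift with $\pi^-\le\pi+\tau\le\pi^+$, and Lemma 3.3 yields (7). $\square$

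**Remark 3.5** (Attainment of the maximum) The set defined by (4) is closed and contains the origin. Adding a constant to all potentials affects neither (4) nor the objective in (5), so we may fix one potential to zero. By (1b), (4b), and connectivity, the set is then compact provided that the flows are bounded.

We have already seen that $|q_a|\le M$ for active elements. For a pipe $a=(u,v)$ with $q_a\ne0$, let $S:=\{w\in V:\pi_w\ge\max\{\pi_u,\pi_v\}\}$. Every arc with exactly one end in $S$ is a pipe by (4b) and carries gas out of $S$ by (1b). Since $a$ is such an arc, summing (1a) over $S$ gives $|q_a|\le M$.

**Example 3.6** Consider the network from Sect. 3 of Plein et al. (2021). It has an entry $1$, an exit $3$, a compressor $(1,2)$ with $\Delta^+=2$ and $m=0$, and a pipe $(2,3)$ with $\Lambda=1$. The potential bounds are $[5,5]$, $[0,10]$, and $[5,7]$. For a flow of value $x\in(0,1]$, we may take $\pi=(0,0,-x^2)$ and $s=1$. The three vectors $\pi+\tau^w$ are

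$$
(5,\,7,\,7-x^2),\qquad(10,\,10,\,10-x^2),\qquad(7+x^2,\,7+x^2,\,7).
$$

Their minimum $(5,7,7-x^2)$ is the feasible point that is constructed by hand in that paper.

## 4 Optimal value functions and further characterizations

We now show that the bilevel results on which the original proof relies are themselves consequences of the two lemmas. Problem (5) of Plein et al. (2021) measures the worst unavoidable violation of the potential bounds:

$$
\sup_{\ell\in N(b)}\ \min_{q,\pi,\Delta,y,z}\{y+z:\text{(1a)–(1d)},\ \ \pi_u^--y\le\pi_u\le\pi_u^++z\text{ for }u\in V\}. \tag{10}
$$

Their reformulation maximizes, subject to (4), the optimal value of the linear problem

$$
\min_{\tau,y,z}\{y+z:\tau\text{ is an $s$-shift},\ \ \pi_u^--y\le\pi_u+\tau_u\le\pi_u^++z\text{ for }u\in V\}. \tag{11}
$$

They write (11) with the controls $\Delta$ and one shift variable per *passive subnetwork*, i.e., per component of $(V,A_{\mathrm{pipe}})$. This is the same problem, since an $s$-shift is constant on each such component and determines $\Delta$. We define

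$$
\varphi(\pi,s):=\max_{w,v\in V}\{\pi_w-\pi_v-c_s(w,v)-(\pi_w^+-\pi_v^-)\}. \tag{12}
$$

**Corollary 4.1** (Corollary 6.3 and Theorem 4.3 in Plein et al. (2021)) *Under Assumption 1, Problem (11) has the optimal value $\varphi(\pi,s)$. Moreover, the supremum in (10) is attained and equals $\max\{\varphi(\pi,s):\text{(4)}\}$.*

**Proof** Apply Lemma 3.3 with the bounds $\pi_u^--y$ and $\pi_u^++z$. It shows that $(y,z)$ extends to a feasible point of (11) if and only if $y+z\ge\varphi(\pi,s)$. This is the first claim.

Let $(\ell,q,\pi,s)$ satisfy (4). As in the proof of Theorem 3.4, the potentials of the solutions of (1a)–(1d) are exactly the vectors $\pi+\tau$ with a $\chi(q)$-shift $\tau$. Hence, the inner minimum in (10) equals $\varphi(\pi,\chi(q))$. This value is at least $\varphi(\pi,s)$ because $s\ge\chi(q)$. By Lemma 3.1(i), every $\ell\in N(b)$ belongs to a point of (4) with $s=\chi(q)$, for which equality holds. Thus, the supremum in (10) equals that of $\varphi$ over (4). The latter is attained by the compactness shown in Remark 3.5, and the nomination of a maximizer attains the former. $\square$

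The two remaining characterizations regroup the terms of (12). Let $V^1,\dots,V^n$ be the node sets of the passive subnetworks and choose $r_k\in V^k$ for each $k$. By (2), the value $c_s(w,v)$ depends only on the subnetworks that contain $w$ and $v$. We set

$$
\begin{aligned}
\varphi^{ij}(\pi,s)&:=\max_{w\in V^i}\{\pi_w-\pi_w^+\}+\max_{v\in V^j}\{\pi_v^--\pi_v\}-c_s(r_i,r_j),\\
\varphi^{k}(\pi,s)&:=\max_{w\in V}\{\pi_w-\pi_w^+-c_s(w,r_k)\}+\max_{v\in V}\{\pi_v^--\pi_v-c_s(r_k,v)\}.
\end{aligned}
$$

**Corollary 4.2** (Corollary 6.5, Theorem 6.7, and Corollary 6.8 in Plein et al. (2021)) *Under Assumption 1, we have $\varphi=\max_{i,j}\varphi^{ij}=\max_k\varphi^k$. Consequently, the following are equivalent:*

*(i) The booking $b$ is feasible.*

*(ii) $\max\{\varphi^{ij}(\pi,s):\text{(4)}\}\le0$ holds for all $i$ and $j$.*

*(iii) $\max\{\varphi^{k}(\pi,s):\text{(4)}\}\le0$ holds for all $k$.*

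**Proof** Grouping the pairs $(w,v)$ in (12) by their subnetworks gives the first identity. Applying (8) to the $s$-shift $\tau^w$ from (9) gives

$$
c_s(w,v)\le c_s(w,r_k)+c_s(r_k,v),
$$

with equality if $w\in V^k$. Hence, $\varphi^k\le\varphi$ for all $k$, with equality if $V^k$ contains the node $w$ of a maximizing pair in (12). The equivalences follow because, by Theorem 3.4, $b$ is feasible if and only if $\varphi\le0$ at every point satisfying (4). $\square$

The condition in Corollary 6.8 of Plein et al. (2021) is printed for "a" passive subnetwork. It has to be read for every one, as in (iii).

## 5 Conclusion

For linearly modeled active elements that do not lie on cycles, we have derived the characterization of Plein et al. (2021) from two facts. A nomination determines the flow, and the potential shifts available to the TSO are closed under componentwise minima. The proof is also constructive: given the flow and the bypass potentials of a nomination, formula (9) provides feasible settings of all active elements whenever such settings exist.

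The argument does not make the nonconvex problems (5) easier to solve. It also does not cover active elements on cycles, since the controls can then change the flow and Lemma 3.1(ii) fails in general.
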